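\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ep}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\vc}[1]{\mathbf{#1}}

\begin{document}

\title{The von Neumann entropy cost of fixing the particle number in ideal quantum Gibbs ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare the entropy of the canonical ensemble of $n$ ideal bosons or fermions in $\ell$ modes with that of the grand canonical ensemble with the same temperature and mean particle number. In their work on Lempel--Ziv coding, Johnson and Suhov bounded the loss of entropy by $o(\ell)$ for a fixed continuous dispersion law. We find its extreme values over all single-particle spectra. For fermions there is always a loss, and its supremum over spectra and $n$ is $c_-\log\ell+O(1)$, with an explicit constant $c_-\approx0.609$. For bosons the supremum at given $n$ is $(n+1)\log(n+1)-n\log n$, whatever $\ell$ is. Bosons can also gain entropy, and the supremum of the gain over spectra and $n$ is $(c_++o(1))\sqrt\ell$, with an explicit constant $c_+\approx0.364$. A step in the proof is that the canonical Bose entropy is concave in the particle number, for every finite spectrum.
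\end{abstract}

\section{Introduction}\label{sec:intro}

Johnson and Suhov \cite{js1,js2} showed that the entropy rate of an ideal quantum gas can be read from the Lempel--Ziv parsing of one string of occupation numbers. To pass from the grand canonical to the canonical ensemble, they show that fixing the number of particles in $\ell$ modes costs at most $o(\ell)$ in entropy \cite[Lemma 1.6]{js2}. Their energies are sampled from a fixed continuous function, and the temperature and limiting density are fixed. Here we ask what the cost can be when nothing is assumed about the spectrum. How large can it be, and is it always positive?

Let $\kappa_1,\ldots,\kappa_\ell$ be arbitrary real single-particle energies. For inverse temperature $\beta>0$ and chemical potential $\mu$, put
$$\epsilon_i=\beta(\kappa_i-\mu),\qquad x_i=e^{-\epsilon_i},$$
where $\mu<\min_i\kappa_i$ in the case of bosons. In the grand canonical ensemble the occupation numbers $\vc K=(K_1,\ldots,K_\ell)$ are independent, and $\pr(K_i=k)$ is proportional to $x_i^k$. The range of $k$ is $\Z_+$ for bosons and $\{0,1\}$ for fermions. We write $S=\sum_iK_i$ and $\sigma^2=\var S$.

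The canonical ensemble with $m$ particles is $\pr_m=\pr(\,\cdot\mid S=m)$, with expectation $\ep_m$. Both density matrices are diagonal in the occupation number basis, so their von Neumann entropies are the Shannon entropies $H(\vc K)$ and
\begin{equation}\label{eq:Hm}
H_m=H(\vc K\mid S=m)=\log Z_m+\sum_i\epsilon_i\,\ep_mK_i .
\end{equation}
Here $Z_m$ is the sum of $\prod_ix_i^{k_i}$ over configurations with $m$ particles, and logarithms are natural.

\begin{assumption}\label{ass:match}
The particle number $n$ is a positive integer, smaller than $\ell$ for fermions, and $\mu$ is the unique value for which $\ep S=n$.
\end{assumption}

We make this assumption throughout. The choice of $\mu$ does not restrict the canonical ensemble, since $\pr_n$ does not depend on $\mu$. The \emph{entropy cost} is
$$D=H(\vc K)-H_n .$$
Its extreme values involve two constants,
\begin{align}
c_+&=\sup_{t>0}\left(\frac1t-\frac{\phi(t-1/t)}{\Phi(t-1/t)}\right)\approx0.364,\label{eq:cplus}\\
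c_-&=\sup_{z>0}\;z\left(1-\frac{I_1(z)}{I_0(z)}\right)\approx0.609,\label{eq:cminus}
\end{align}
where $\phi$ and $\Phi$ are the standard normal density and distribution function, and $I_k$ is the modified Bessel function. Our main theorem answers both questions.

\begin{theorem}\label{thm:main}
Under Assumption \ref{ass:match}, the following hold.
\begin{enumerate}
\item[(a)] For bosons,
$$D\le H(S)\le g(n):=(n+1)\log(n+1)-n\log n.$$
For each $\ell$ and $n$, the supremum of $D$ over spectra is $g(n)$. As $\ell\to\infty$, the infimum over spectra and particle numbers is
$$\inf D=-(c_++o(1))\sqrt\ell .$$
\item[(b)] For fermions,
$$D\ge-\log\pr(S=n)>0.$$
For each $\ell$ and $n$, the infimum of $D$ over spectra is $0$. As $\ell\to\infty$, the supremum over spectra and particle numbers is
$$\sup D=c_-\log\ell+O(1).$$
\end{enumerate}
\end{theorem}

For comparison, if all energies are equal and the density is fixed, Stirling's formula gives $D=\frac12\log\ell+O(1)$. The classical expansions relating the two ensembles \cite{lpv} lead to the same value in a regular thermodynamic limit. Thus the familiar coefficient $\frac12$ is not the worst case for fermions, while for bosons both the sign and the order of magnitude can change. The fermionic extreme occurs for two flat bands separated by a gap, with a bounded mean number of particle--hole pairs. The bosonic gain occurs at the onset of condensation, when one mode holds of the order of $\sqrt\ell$ particles. It can have order $\sqrt\ell$ at any positive limiting density, and the constant $c_+$ is approached at high density.

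We now reduce the theorem to three statements. Write $p_i=\ep K_i$ and $\hat p_i=\ep_nK_i$. Since $\pr(S=n)=Z_n/\sum_mZ_m$, Equation (\ref{eq:Hm}) gives
\begin{equation}\label{eq:split}
D=-\log\pr(S=n)+\sum_i\epsilon_i(p_i-\hat p_i).
\end{equation}
A sum of independent integer-valued variables with log-concave mass functions again has a log-concave mass function (Hoggar \cite{hoggar}). So $\log Z_m$ and $\log\pr(S=m)$ are concave in $m$. Jensen's inequality and two standard maximum entropy bounds \cite{cover} then give
\begin{equation}\label{eq:local}
0\le-\log\pr(S=n)\le H(S)\le\min\left\{g(n),\ \tfrac12\log\big(2\pi e(1+\sigma^2)\big)\right\}.
\end{equation}
Note that $g(n)\le1+\log(n+1)$. The difficulty lies in the second term of (\ref{eq:split}).

\begin{theorem}\label{thm:concave}
For bosons, the mean energy $\sum_i\kappa_i\ep_mK_i$ and the entropy $H_m$ are concave functions of $m\in\Z_+$.
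\end{theorem}

\begin{proposition}\label{prop:bose}
For bosons, as $\ell\to\infty$, the supremum of $\ell^{-1/2}\sum_i\epsilon_i(\hat p_i-p_i)$ over spectra and particle numbers tends to $c_+$. Limits arbitrarily close to $c_+$ occur along sequences of ensembles with $n=O(\ell)$.
\end{proposition}

\begin{proposition}\label{prop:fermi}
For fermions,
\begin{gather}
\sum_i|p_i-\hat p_i|\le c_-,\label{eq:l1}\\
0\le\sum_i\epsilon_i(p_i-\hat p_i)\le c_-\log\frac{\ell}{1+\sigma^2}+O(1),\label{eq:shift}
\end{gather}
where the implied constant is absolute. There is a sequence of ensembles, one for each large $\ell$, along which the sum in (\ref{eq:l1}) tends to $c_-$ and the sum in (\ref{eq:shift}) is $c_-\log\ell+O(1)$.
\end{proposition}

These imply Theorem \ref{thm:main} as follows. For bosons, the chain rule, Theorem \ref{thm:concave} and Jensen's inequality give
$$H(\vc K)=H(S)+\sum_m\pr(S=m)H_m\le H(S)+H_n.$$
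If all the $p_i$ but one tend to zero, then $H(\vc K)\to g(n)$ and $H_n\to0$. The infimum in (a) follows from (\ref{eq:split}), (\ref{eq:local}) and Proposition \ref{prop:bose}. For fermions, $H(\vc K)\to0$ when $n$ of the $p_i$ tend to one. The rest of (b) follows from (\ref{eq:split}), (\ref{eq:local}) and Proposition \ref{prop:fermi}, because $c_->\frac12$ (see (\ref{eq:threefifths})).

Since the bounds are uniform, they also give a Lempel--Ziv theorem that needs no dispersion law. Let $C(\vc k)$ be the number of words in the Lempel--Ziv parsing \cite{zl} of a string $\vc k$. In this parsing each word is the shortest block that has not yet occurred as a word, except that the last may be a repeat.

\begin{corollary}\label{cor:lz}
Fix $r<\infty$. For each $\ell\ge2$, let $\vc Y^{(\ell)}$ be drawn from a canonical Bose or Fermi ensemble with $1\le n_\ell\le r\ell$ particles ($n_\ell<\ell$ for fermions), at any inverse temperature $\beta_\ell>0$. Suppose that its list of energies can be cut into $o(\ell/\log^2\ell)$ monotone pieces. Then, for any coupling of the strings,
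$$\frac1\ell\left(C(\vc Y^{(\ell)})\log\ell-H(\vc Y^{(\ell)})\right)\to0\quad\mbox{almost surely.}$$
\end{corollary}

The condition on the energies holds for every spectrum once the modes are listed in increasing order of energy.

Theorem \ref{thm:concave} is proved in Section \ref{sec:concave}, Proposition \ref{prop:bose} in Section \ref{sec:bose}, Proposition \ref{prop:fermi} in Section \ref{sec:fermi} and the corollary in Section \ref{sec:lz}. Each section begins with the earlier work closest to it.

\section{Concavity of the bosonic entropy}\label{sec:concave}

The concavity of $\log Z_m$ is the known convexity of the canonical free energy \cite{lpz,suto}. S\"ut\H{o} \cite{suto} deduced from it that each $\ep_mK_i$ increases with $m$, which is also a case of Efron's monotonicity theorem \cite{efron,js2}. In the language of closed queueing networks, $Z_{m-1}/Z_m$ is a throughput, and it is known to be concave in $m$ \cite{sy}. The entropy requires second differences of the occupation numbers themselves, and these have no common sign, since they add up to zero.

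We locate the change of sign by the variation diminishing property of geometric sequences (see Karlin \cite{karlin}), which we prove in the form needed.

\begin{lemma}\label{lem:signs}
Let $\sum_{j\ge0}u_jz^j=Q(z)/\prod_{i=1}^\ell(1-x_iz)$, where $Q$ is a quadratic with $Q(0)>0$. Then there are no indices $0<a<b<c$ with $u_a<0$, $u_b>0$ and $u_c\le0$.
\end{lemma}

\begin{proof}
Suppose there are, and multiply the series by $1-xz$, where $x>0$. The new coefficients satisfy $v_0=u_0>0$ and
$$x^{-j}v_j=x^{-j}u_j-x^{-(j-1)}u_{j-1},\qquad j\ge1.$$
Summing over $(0,a]$, $(a,b]$ and $(b,c]$, we find indices $0<a'<b'<c'$ with $v_{a'}<0$, $v_{b'}>0$ and $v_{c'}<0$. We may therefore take $x=x_1,\ldots,x_\ell$ in turn. The result is a negative coefficient of $Q$ with index at least $3$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:concave}]
Put $Z_j=0$ for $j<0$. Removing $k$ particles from mode $i$ shows that $\pr_m(K_i\ge k)=x_i^kZ_{m-k}/Z_m$, so
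\begin{equation}\label{eq:occ}
\ep_mK_i=\sum_{k\ge1}x_i^k\,\frac{Z_{m-k}}{Z_m}.
\end{equation}
Fix $m\ge1$. Then $\ep_{m+1}K_i-2\ep_mK_i+\ep_{m-1}K_i=F(x_i)$, where
$$F(x)=\sum_{j=0}^mu_jx^{m+1-j},\qquad u_j=\frac{Z_j}{Z_{m+1}}-\frac{2Z_{j-1}}{Z_m}+\frac{Z_{j-2}}{Z_{m-1}}\quad(j\ge0).$$
Since $\sum_jZ_jz^j=\prod_i(1-x_iz)^{-1}$, Lemma \ref{lem:signs} applies to $(u_j)$. Moreover $u_{m+1}=0$. Hence there is an index $a$ such that $u_j\ge0$ for $j<a$ and $u_j\le0$ for $a\le j\le m$. It follows that
$$x^{a-m-1}F(x)=\sum_{j=0}^mu_jx^{a-j}$$
is non-decreasing on $(0,\infty)$.

The total number of particles is linear in $m$, so $\sum_iF(x_i)=0$. Thus $F$ has a zero $x_*>0$, and $F(x)\log(x/x_*)\ge0$ for every $x>0$. Consequently
$$\beta\sum_i\kappa_iF(x_i)=\sum_i\epsilon_iF(x_i)=-\sum_iF(x_i)\log(x_i/x_*)\le0 .$$
This is the concavity of the energy. It also shows that both terms of (\ref{eq:Hm}) are concave in $m$.
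\end{proof}

\section{Log-concave limits and the bosonic gain}\label{sec:bose}

For a general Bose gas, $S$ need not be close to normal, so the local limit theorem used in \cite{js2} is not available. Its fluctuations split into a normal part and a log-concave part, the second coming from the most heavily occupied modes. We first find which log-concave part is the most favourable. For a random variable $W$, put
$$\Psi(W)=-\frac{\ep[W\phi(W)]}{\ep\,\phi(W)}.$$
This is $\ep(G\mid G+W=0)$ for an independent standard normal $G$. If $\xi$ is exponential with mean one and $t>0$, completing the square gives
\begin{equation}\label{eq:expo}
\Psi\big(t(\xi-1)\big)=\frac1t-\frac{\phi(t-1/t)}{\Phi(t-1/t)}.
\end{equation}
This is at most $\min(t,1/t)$ and is positive for large $t$, so $0<c_+\le1$.

Log-affine densities are the usual extremisers in problems of this kind; see Fradelizi and Gu\'edon \cite{fg}. We identify the extremiser by the classical method of matching sign changes.

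\begin{lemma}\label{lem:extremal}
If $W$ has mean zero, and is either constant or has a log-concave density, then $\Psi(W)\le c_+$.
\end{lemma}

\begin{proof}
Let $\psi(y)=(y+c_+)\phi(y)$. We must show that $\ep\,\psi(W)\ge0$. Adding a small independent centred normal variable to $W$, we may suppose that $W$ has a log-concave density $f$ which is positive everywhere.

The function $\psi(y)/y=(1+c_+/y)\phi(y)$ decreases from $\infty$ to $0$ on $(0,\infty)$. On $(-\infty,-c_+)$ it is positive and strictly log-concave, and tends to zero at both ends. Call its maximum there $\lambda_*$. For $0<\lambda\le\lambda_*$, the function $\psi(y)-\lambda y$ therefore has zeros
$$y_1\le y_2<-c_+<0<y_3,$$
which are continuous in $\lambda$. Its signs on the four intervals they determine are $+,-,+,-$. The second interval is empty when $\lambda=\lambda_*$.

Choose $a>0$ and $b$ so that $ae^{-by}$ agrees with $f$ at $y_2$ and $y_3$. By log-concavity, $f(y)\ge ae^{-by}$ on $[y_2,y_3]$, and the opposite inequality holds outside this interval. The number $b$ is continuous in $\lambda$. As $\lambda\to0$ we have $y_1\to-\infty$, $y_2\to-c_+$ and $y_3\to\infty$. Also $\liminf b>0$, because a log-concave density decays at least exponentially. Thus $-by_1\to\infty$, and we can fix $\lambda$ so that either
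$$\mbox{(i) }-by_1=1,\qquad\mbox{or}\qquad\mbox{(ii) }\lambda=\lambda_*\mbox{ and }-by_1>1.$$
In both cases $b>0$. Let $f_0(y)=ae^{-by}$ for $y\ge-1/b$ and $f_0(y)=0$ otherwise. This is a positive multiple of the density of $(\xi-1)/b$.

In case (i), $f-f_0$ has the weak signs $+,-,+,-$ on the same four intervals. In case (ii) we have $y_1=y_2<-1/b<0$, so $f-f_0$ is non-negative to the left of $y_3$ and non-positive to its right. Either way,
$$\int(\psi(y)-\lambda y)(f(y)-f_0(y))\,dy\ge0.$$
Both $f$ and $f_0$ have first moment zero. Hence $\int\psi f\ge\int\psi f_0$, and the last integral is non-negative by (\ref{eq:cplus}) and (\ref{eq:expo}).
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:bose}]
Take any sequence of ensembles with $\ell\to\infty$, and put
$$T=\frac1{\sqrt\ell}\sum_i\epsilon_i(K_i-p_i),\qquad V=\frac{S-n}\sigma.$$
We first show that $\limsup\ep_nT\le c_+$. For this we may pass to subsequences. Write $\sigma_i^2=\var K_i$. The geometric distribution satisfies
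$$\sigma_i=\frac1{2\sinh(\epsilon_i/2)},\qquad\ep(K_i-p_i)^4=\sigma_i^2+9\sigma_i^4.$$
In particular $\epsilon_i\sigma_i\le1$, and $\epsilon_i^2\sigma_i\le c_0$ for an absolute constant $c_0$. It also follows that $\ep T^2\le1$ and $\ep V^4\le9+\sigma^{-2}$.

Suppose first that $\sigma$ is bounded. Then $\pr(S=n)$ is bounded below by (\ref{eq:local}), while
$$\ep T^2\le\frac{c_0}\ell\sum_i\sigma_i\le\frac{c_0\sigma}{\sqrt\ell}\to0.$$
So $\ep_nT\to0$.

Now let $\sigma\to\infty$. Order the modes so that $\sigma_1\ge\sigma_2\ge\cdots$, and choose integers $J\to\infty$ with $J=o(\min(\sigma,\ell))$. The first $J$ modes contribute a term of variance at most $J/\ell$ to $T$. We can realise $K_i$ as $\lfloor\xi_i/\epsilon_i\rfloor$, with independent exponential variables $\xi_i$ of mean one. The contribution of these modes to $V$ is then within $J/\sigma$ of $\sigma^{-1}\sum_{i\le J}(\xi_i-1)/\epsilon_i$, which has a log-concave density. Along a subsequence it therefore converges in law to a variable $R$ of mean zero, which is constant or has a log-concave density.

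The other modes satisfy Lyapunov's condition in both sums, since $\sigma_i^2\le\sigma^2/J$ for $i>J$ and hence
$$\frac1{\sigma^4}\sum_{i>J}\ep(K_i-p_i)^4\le\frac1{\sigma^2}+\frac9J,\qquad
\frac1{\ell^2}\sum_{i>J}\epsilon_i^4\,\ep(K_i-p_i)^4\le\frac{c_0^2+9}\ell.$$
Their contributions to $T$ and $V$ have non-negative covariance, and variances at most one. Along a further subsequence, then,
$$(T,V)\to(\rho G+G',\ sG+R)\quad\mbox{in law.}$$
Here $G,G',R$ are independent, $G$ is standard normal, $G'$ is centred normal (possibly zero), and $\rho,s\in[0,1]$. If $s=0$ we take $\rho=0$. By the bound on $\ep V^4$, the log-concave variable $sG+R$ has variance one. As its mean is zero, it has a density which is positive near zero.

To condition on the single value $V=0$ we use monotonicity. By (\ref{eq:occ}) and the concavity of $\log Z_m$, the expectation $\ep_mT$ is non-decreasing in $m$. For each $\eta>0$, therefore,
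$$\ep(T\mid-\eta\le V\le0)\le\ep_nT\le\ep(T\mid0\le V\le\eta).$$
Since $T$ is bounded in $L^2$, the outer terms converge to the conditional means of $\rho G$ given $sG+R\in[-\eta,0]$ and given $sG+R\in[0,\eta]$. These vanish if $s=0$. If $s>0$, both tend to $\rho\Psi(R/s)$ as $\eta\to0$, because $\phi(y)$ and $y\phi(y)$ are bounded and continuous. In that case
\begin{equation}\label{eq:limit}
\ep_nT\to\rho\,\Psi(R/s),
\end{equation}
and the limit is at most $c_+$ by Lemma \ref{lem:extremal}.

For sharpness, fix $M,t>0$ and take
$$p_2=\cdots=p_\ell=M,\qquad p_1=t\sqrt{\ell M(M+1)}+O(1),$$
with the last term chosen to make $n$ an integer. Then $n/\ell\to M$, and (\ref{eq:limit}) holds along the whole sequence, with
$$s=(1+t^2)^{-1/2},\qquad R/s=t(\xi-1),\qquad\rho=\sqrt{M(M+1)}\,\log(1+1/M).$$
As $M\to\infty$ we have $\rho\to1$. By (\ref{eq:expo}), suitable $M$ and $t$ give a limit as close to $c_+$ as we wish.
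\end{proof}

\section{Particles, holes and the fermionic loss}\label{sec:fermi}

The canonical Fermi ensemble is known in statistics as rejective sampling. H\'ajek \cite{hajek} found the leading term of $\hat p_i-p_i$ as $\sigma\to\infty$; see \cite{blr} for refinements, and \cite{yu,rs} for inequalities at finite size. H\'ajek's result already implies that the sum in (\ref{eq:l1}) is bounded. We need the best constant, and it is approached with $\sigma$ bounded, where the expansions do not apply. The extremal case involves a difference of two Poisson variables, as it does in the bound of Baillon, Cominetti and Vaisman \cite{bcv} on $\sigma\max_m\pr(S=m)$. Approximation of such conditioned pairs by the Bessel distribution is studied by DeSalvo \cite{desalvo}. What we prove is a one-sided comparison of means, valid for all values of the $p_i$.

Put $q_i=1-p_i$ and $d_i=\pr(S-K_i=n-1)-\pr(S-K_i=n)$. Conditioning on $K_i$, and then summing over $i$, gives
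\begin{equation}\label{eq:di}
\hat p_i-p_i=\frac{p_iq_id_i}{\pr(S=n)},\qquad\sum_ip_iq_id_i=0.
\end{equation}
For given $i\ne j$, let $w$ be the mass function of $S-K_i-K_j$, and put $\alpha=w_{n-2}-w_{n-1}$ and $\gamma=w_{n-1}-w_n$. Then
\begin{equation}\label{eq:pair}
d_i=p_j\alpha+q_j\gamma,\qquad d_j=p_i\alpha+q_i\gamma,\qquad d_j-d_i=(p_i-p_j)(\alpha-\gamma).
\end{equation}
Let $A=\{i:\hat p_i<p_i\}$ be the set of modes which the conditioning depletes.

\begin{lemma}\label{lem:pair}
If $i\in A$ and $j\notin A$, then $p_i<p_j$ and $\ep_n[K_i(1-K_j)]\ge p_iq_j$.
\end{lemma}

\begin{proof}
We have $d_i<0\le d_j$. The sequence $w$ is log-concave, and $w_{n-1}>0$ because $0\le n-1\le\ell-2$. So $\alpha>0$ would imply $\gamma>0$, and hence $d_i>0$. Similarly $\gamma<0$ would imply $\alpha<0$, and hence $d_j<0$. Thus $\alpha\le0\le\gamma$, and (\ref{eq:pair}) gives $p_i<p_j$.

Next, $\pr(S=n)$ is a weighted average of $w_{n-2}$, $w_{n-1}$ and $w_n$, and so is at most $w_{n-1}$. The second claim follows, since $\ep_n[K_i(1-K_j)]=p_iq_jw_{n-1}/\pr(S=n)$.
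\end{proof}

The next lemma converts this bound on a product into a bound on a mean. It uses Newton's inequalities \cite{niculescu}, which imply that $y!\,\pr(Y=y)$ is log-concave in $y$ whenever $Y$ is a finite sum of independent $0,1$-valued variables.

\begin{lemma}\label{lem:bessel}
Let $X$ and $Y$ be independent finite sums of independent $0,1$-valued variables, with means $a\ge b>0$. Suppose that $k=a-b$ is an integer, that the event $\mathcal E=\{X-Y=k\}$ has positive probability, and that $\ep(XY\mid\mathcal E)\ge ab$. Then, with $z=2\sqrt{ab}$,
$$\ep(Y\mid\mathcal E)>\frac z2\,\frac{I_{k+1}(z)}{I_k(z)}.$$
\end{lemma}

\begin{proof}
Let $Y^*$ have the Bessel distribution, with mass proportional to $(ab)^y/(y!(y+k)!)$ at $y\in\Z_+$. Shifting the index of summation gives
$$\ep[Y^*(Y^*+k)]=ab,\qquad\ep Y^*=\frac z2\,\frac{I_{k+1}(z)}{I_k(z)}.$$
The ratio $\pr(Y=y\mid\mathcal E)/\pr(Y^*=y)$ is proportional to
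$$(ab)^{-y}\cdot y!\,\pr(Y=y)\cdot(y+k)!\,\pr(X=y+k).$$
It is therefore log-concave, and its support is a finite interval. Hence $\nu(y)=\pr(Y=y\mid\mathcal E)-\pr(Y^*=y)$ is negative for large $y$, and is positive exactly on a non-empty integer interval $[y_1,y_2]$. It follows that $\sum_y\nu(y)(y-y_1)(y-y_2)<0$. Since $\sum_y\nu(y)=0$, this reads
$$(y_1+y_2+k)\sum_yy\,\nu(y)>\sum_yy(y+k)\,\nu(y)=\ep(XY\mid\mathcal E)-ab\ge0.$$
As $y_1+y_2+k\ge0$, we conclude that $\sum_yy\,\nu(y)>0$.
\end{proof}

To optimise over $k$ we use an inequality of Amos \cite{amos}: for $k\ge0$ and $z>0$,
\begin{equation}\label{eq:amos}
\frac{I_{k+1}(z)}{I_k(z)}\ge\frac{z}{k+\frac12+\sqrt{z^2+(k+\frac32)^2}}.
\end{equation}

\begin{lemma}\label{lem:constant}
For $a,b,k,z$ as in Lemma \ref{lem:bessel}, we have $2b-zI_{k+1}(z)/I_k(z)\le c_-$. The supremum defining $c_-$ is finite and attained.
\end{lemma}

\begin{proof}
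The power series give $I_1(2)<1.591$ and $I_0(2)>2.279$, so taking $z=2$ in (\ref{eq:cminus}) shows that
\begin{equation}\label{eq:threefifths}
c_->3/5.
\end{equation}
Put $s=a+b$, so that $z^2=s^2-k^2$ and $2b=s-k$. The denominator in (\ref{eq:amos}) is at most $s+k+u$, where $u=\frac12+(12k+9)/(8s)$. Therefore
\begin{equation}\label{eq:rational}
2b-z\,\frac{I_{k+1}(z)}{I_k(z)}\le\frac{(s-k)u}{s+k+u}.
\end{equation}

For $k=0$ the left side is the function in (\ref{eq:cminus}). It tends to $0$ as $z\to0$, and by (\ref{eq:rational}) its upper limit at infinity is at most $\frac12$. By (\ref{eq:threefifths}) it has a maximum.

For $k\ge1$ we claim that the right side of (\ref{eq:rational}) is at most $\frac35$. After rearrangement, the claim is
$$16k+33\le4s+\frac{(5k+3)(12k+9)}s.$$
The right side here is at least $4\sqrt{(5k+3)(12k+9)}$, and
$$16(5k+3)(12k+9)-(16k+33)^2=704k^2+240k-657>0.$$
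This proves the claim, and (\ref{eq:threefifths}) finishes the proof.
\end{proof}

We also need the order of magnitude in H\'ajek's expansion, in a form valid for all $\sigma$. Write $\tau=1+\sigma^2$.

\begin{lemma}\label{lem:pointwise}
There is an absolute constant $c_1$ such that $|\hat p_i-p_i|\le c_1p_iq_i/\tau$ for all $i$.
\end{lemma}

\begin{proof}
By (\ref{eq:di}), zero is a weighted average of the $d_j$, so $|d_i|\le\max_j|d_i-d_j|$. For any $p\in[0,1]$ we have
$$|1-p+pe^{\mathrm i\theta}|\le\exp\big(-p(1-p)(1-\cos\theta)\big).$$
Also $\var(S-K_i-K_j)\ge\sigma^2-\frac12$. Equation (\ref{eq:pair}) and Fourier inversion now give
$$|d_i-d_j|\le|w_{n-2}-2w_{n-1}+w_n|\le\frac1{2\pi}\int_{-\pi}^\pi\theta^2e^{-(\sigma^2-1/2)(1-\cos\theta)}\,d\theta=O(\tau^{-3/2}).$$
By (\ref{eq:local}), $\pr(S=n)\ge(2\pi e\tau)^{-1/2}$. Substituting both bounds in (\ref{eq:di}) proves the lemma.
\end{proof}

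\begin{proof}[Proof of Proposition \ref{prop:fermi}]
Put $v_i=|p_i-\hat p_i|$ and $v=\sum_iv_i$. Note that $\ell\ge2$, so $\tau\le1+\ell/4\le\ell$. The inequalities are thus trivial when $v=0$. Otherwise both $A$ and its complement are non-empty, because $\sum_i(p_i-\hat p_i)=0$. Count the particles in $A$ and the holes outside it:
$$X=\sum_{i\in A}K_i,\qquad Y=\sum_{j\notin A}(1-K_j).$$
Let $a=\ep X$ and $b=\ep Y$. Then $a-b$ is an integer, the event $\{S=n\}$ is $\{X-Y=a-b\}$, and
$$v=2(a-\ep_nX)=2(b-\ep_nY).$$
Summing the inequality of Lemma \ref{lem:pair} gives $\ep_n[XY]\ge ab$. These facts are symmetric in $X$ and $Y$, so we may suppose that $a\ge b$. Lemmas \ref{lem:bessel} and \ref{lem:constant} then give $v\le c_-$, which is (\ref{eq:l1}).

We have $\epsilon_i=\log(q_i/p_i)$. By Lemma \ref{lem:pair} there is a number $\epsilon_*$ with $\epsilon_i\ge\epsilon_*$ on $A$ and $\epsilon_i\le\epsilon_*$ off $A$. Hence
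$$\sum_i\epsilon_i(p_i-\hat p_i)=\sum_i(\epsilon_i-\epsilon_*)(p_i-\hat p_i)\ge0.$$
For the upper bound, Lemma \ref{lem:pointwise} gives $|\epsilon_i|\le-\log(p_iq_i)\le\log(c_1/(\tau v_i))$ whenever $v_i>0$. By Jensen's inequality,
$$\sum_i|\epsilon_i|v_i\le v\log\frac{c_1\ell}{\tau v}\le c_-\log\frac\ell\tau+\frac{c_1}e.$$
This proves (\ref{eq:shift}).

Finally, let $z$ attain the supremum in (\ref{eq:cminus}), and let $\ell$ be large. Take $L=\lfloor\ell/2\rfloor$ modes with $p_i=z/(2L)$, and $n=\ell-L$ modes with $q_j=z/(2n)$. Then $\ep S=n$. Let $X$ count the particles in the first group and $Y$ the holes in the second, so that $\{S=n\}=\{X=Y\}$. If $Y'$ is $Y$ with one summand removed, then
$$\ep_nY=\frac z2\,\frac{\pr(X=Y'+1)}{\pr(X=Y)}=\frac z2\,\frac{I_1(z)}{I_0(z)}+O(1/\ell),$$
because each of $X$, $Y$ and $Y'$ is within $O(1/\ell)$ of the Poisson law with mean $z/2$ in total variation. Thus $v=2(z/2-\ep_nY)=c_-+O(1/\ell)$. The values of $\epsilon_i$ in the two groups are $\log\ell+O(1)$ and $-\log\ell+O(1)$. So the sum in (\ref{eq:shift}) is $c_-\log\ell+O(1)$.
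\end{proof}

In this last example $H(S)$ stays bounded while $D\to\infty$. Hence neither the inequality $D\le H(S)$ nor the concavity of $H_m$ extends to fermions.

\section{Lempel--Ziv parsing for a general spectrum}\label{sec:lz}

Theorem \ref{thm:main} gives $H_n=H(\vc K)+O(\sqrt\ell)$ uniformly for $n\le r\ell$. So it is enough to compare the number of words with $H(\vc K)$. We use a typical set, as in \cite{js1,js2}, together with the counting argument behind Ziv's inequality \cite{cover}.

\begin{proof}[Proof of Corollary \ref{cor:lz}]
Write $n=n_\ell$, and let $P=\prod_iP_i$ be the mass function of $\vc K$. Since $g$ is increasing and concave, $H(\vc K)\le\ell g(r)$. Fix a small $\eta>0$, and call a string $\vc k$ typical if
$$|-\log P(\vc k)-H(\vc K)|\le\eta\ell.$$
Up to an additive constant, $-\log P_i(K_i)$ is a non-negative variable $\zeta_i$ with $\ep e^{\zeta_i/2}\le2$. For bosons we take $\zeta_i=\epsilon_iK_i\le\xi_i$, and for fermions no constant is needed. By Bernstein's inequality, the probability that $\vc K$ is not typical is exponentially small in $\ell$, uniformly in the spectrum. The same holds under $\pr_n$, since $\pr(S=n)\ge1/(e(n+1))$ by (\ref{eq:local}).

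For the upper bound on $C$ we round the parameters. For bosons, round $\min(\epsilon_i,1/\eta)$ down to an integer power of $e^\eta$. For fermions, move $\epsilon_i$ to the nearest point of $[-1/\eta,1/\eta]$, and round down to a multiple of $\eta$. In both cases the resulting mass functions $Q_i$ satisfy
$$Q_i(k)\ge e^{-\eta}(1-e^{-1/\eta})P_i(k)\ge e^{-2\eta}P_i(k)\quad\mbox{for all }k.$$
For bosons, $p_i\le n$ implies $\epsilon_i\ge1/(n+1)$. So in either case there are $N=O(\log\ell)$ different laws $Q_i$. The rounding is monotone, and hence $Q_i\ne Q_{i+1}$ for only $o(\ell/\log\ell)$ indices $i$.

Parse a typical string. Discard the last word, and every word inside which $Q_i$ changes. This leaves $C'=C-o(\ell/\log\ell)$ distinct words, with lengths $s_j$ and probabilities $\theta_j$ under $Q=\prod_iQ_i$. For each law and each length these probabilities add up to at most one, so $\sum_j\theta_js_j^{-2}\le2N$. Also $\sum_js_j\le\ell$. Two applications of Jensen's inequality give
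$$H(\vc K)+3\eta\ell\ge-\log Q(\vc k)\ge-\sum_j\log\theta_j\ge C'\log\frac{C'}{2N}-2C'\log\frac\ell{C'}.$$
If $C'\ge\ell/\log^2\ell$, the right side is $(1-o(1))C'\log\ell$. Otherwise $C'\log\ell=o(\ell)$. So every typical string has $C\log\ell\le H(\vc K)+3\eta\ell+o(\ell)$.

For the lower bound, note that each word is an earlier word, or the empty word, followed by one letter. These final letters add up to at most $n$. Hence at most $c!\binom{n+c}c$ strings with sum $n$ have $c$ words. For $c=O(\ell/\log\ell)$ this number is at most $\ell^ce^{o(\ell)}$. Thus at most $\exp(H(\vc K)-2\eta\ell+o(\ell))$ strings with sum $n$ have $C\log\ell\le H(\vc K)-2\eta\ell$. Each typical one has $\pr_n$-probability at most $e(n+1)\exp(-H(\vc K)+\eta\ell)$, so their total probability is exponentially small.

It follows that the probabilities $\pr_n(|C\log\ell-H_n|>4\eta\ell)$ are summable in $\ell$. Since $\eta$ is arbitrarily small, the Borel--Cantelli lemma completes the proof.
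\end{proof}

\end{document}
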